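# Exact Projection onto the Polytope of Any Cycle-Free Binary Linear Code in Nearly Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) decoding by the alternating direction method of multipliers (ADMM) relies on Euclidean projection. Barman, Liu, Draper and Recht showed how to project exactly onto the polytope of one parity check of degree $d$ in $O(d\log d)$ operations, and asked for larger classes of polytopes with easy projections.

We extend exact, nearly linear projection from one check to any forest of checks. Given a cycle-free Tanner graph of size $n$ for a binary linear code, our randomized algorithm projects any real vector exactly onto the convex hull of the codewords. It uses $n\log^{O(1)}n$ unit-cost operations on real numbers in expectation. The bound does not depend on the input vector, the node degrees or the depth of the forest. In particular, ADMM can treat an entire accumulator as one constraint.

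The algorithm identifies the face containing the projection one scale at a time. There can be many scales, so the main task is to process each without reading the whole graph.

## 1 Introduction

The LP decoder of Feldman, Wainwright and Karger [2] minimizes a linear cost over an intersection of parity polytopes, one for each check. Barman, Liu, Draper and Recht [1] made it practical for long codes by applying ADMM. Their central technical result is an exact $O(d\log d)$ projection onto the parity polytope of dimension $d$, derived from a "two-slice" description of that polytope.

A decomposition method can take as a building block any subcode onto whose polytope one can project. For *linear* optimization the natural blocks are the cycle-free subcodes, which the min-sum algorithm handles in linear time. They include the accumulator of a repeat-accumulate code. It is natural to ask whether projection is also cheap on these blocks.

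We show that it is, up to logarithmic factors and with randomization. For a binary linear code given by a cycle-free Tanner graph of size $n$, we compute the exact projection of any real vector in an expected $n\log^{O(1)}n$ real-number operations (Theorem 1). The parity polytope is the case in which the graph is a star.

Work on projection after [1] has concentrated on the single check. Zhang and Siegel [3] used cut search, and Zhang, Heusdens and Kleijn [4] reached linear time. Further simplifications appear in [5, 6]. For one check these algorithms remain faster than ours.

For a forest of checks, the best bounds we know come from general optimization. The closest result is the small-treewidth solver of Dong, Lee and Ye [7], which gives an $\varepsilon$-approximate projection in time nearly linear in $n$ and polynomial in $\log(1/\varepsilon)$. Rounding it to an exact answer requires rational input. Even for $0/1$ input the standard rounding calls for $\log(1/\varepsilon)=\Omega(n)$ (see Section 4.1), so the resulting bound is at least quadratic. Extensions of Tardos's method to quadratic programs [8, 9, 10] give polynomial operation counts independent of the input vector, but not nearly linear ones. Exact dynamic programs on trees are known for total variation [11] and for box-constrained quadratic programs [12]. Neither problem includes parity inequalities.

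Our proof uses the solver of [7] as a subroutine, always with $\log(1/\varepsilon)=O(\log^2n)$. It also borrows several ideas:

- Fixing constraints by proximity is due to Tardos [13]. Charging each object for only a few scales follows Orlin [14].
- Our cluster hierarchy is a variant of top trees [15]. Its coordinates are related to the multiscale basis of [7].
- Approximating value functions at geometrically spaced levels is standard in approximate dynamic programming [16].
- Our refinement rule is Dörfler's marking rule from adaptive finite elements [17], and we count refinements as Stevenson does [18].

Section 2 fixes notation and states the theorem. Section 3 applies it to ADMM. Section 4 develops the geometry, and Section 5 gives the algorithm and its analysis. Section 6 lists open questions.

## 2 Background

Consider a binary linear code of length $N$ given by a Tanner graph. Every variable node is a coordinate of the code, and $\mathcal N(j)\neq\emptyset$ is the set of bits in check $j$. Let $n$ be an upper bound on $N$ plus the number of edges. We may assume that $n$ exceeds any given absolute constant.

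Norms are Euclidean, $\Pi_X$ is projection onto $X$, and $(\cdot)_+$ is the componentwise positive part. The notation $\tilde O$ hides factors $\log^{O(1)}n$.

The fundamental polytope is described by the inequalities [2, 19]

$$
0\le x_i\le 1,\qquad \sum_{i\in S}(1-x_i)+\sum_{i\in\mathcal N(j)\setminus S}x_i\ge1\quad (S\subseteq\mathcal N(j),\ |S|\text{ odd}). \tag{2.1}
$$

Membership can be tested in $O(n)$ time. At each check, the set $S$ minimizing the left side is obtained by rounding $x$ and, if the parity is wrong, flipping the coordinate nearest to $1/2$.

When the Tanner graph is a forest, (2.1) describes the convex hull $P$ of the codewords. This is the standard fact that consistent local distributions on a tree are the marginals of a global distribution, which can be sampled from the root down [20].

As in [1] and [7], operations on real numbers have unit cost. Apart from calls to the solver of [7], we use arithmetic, comparisons, square roots and random bits. We make no claim about bit complexity.

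**Theorem 1.** *There is a randomized algorithm that, given a cycle-free Tanner graph of a binary linear code and any $v\in\mathbb R^N$, returns $\Pi_P(v)$ exactly. Its expected number of operations is $\tilde O(n)$, uniformly in $v$ and in the graph.*

We rely on the following result.

**Theorem 2** (Dong, Lee and Ye [7, Theorem 1.1]). *Consider $\min\{c^Tx: Bx=b,\ \ell\le x\le u\}$ in $k$ variables, where $B$ has full row rank. Suppose we are given a width-$\tau$ tree decomposition of the graph in which two equations are adjacent if they share a variable. Suppose that some feasible $x$ satisfies $\ell+r\le x\le u-r$, and let $R=\|u-\ell\|$. For $0<\varepsilon\le1/2$, a feasible point within $\varepsilon\|c\|R$ of the optimal value can be found in expected time $k\tau^2\log(R/(\varepsilon r))$, up to polylogarithmic factors.*

A *tree program* of size $k$ and width $s$ is a minimization problem on a rooted tree with $k$ nodes, each having at most four children. Each node owns at most $s$ variables, $s$ linear equations and $s$ objective terms. Its equations and terms involve only its own variables and those of its parent. The equations are linearly independent, and each variable is confined to an interval. Each term is either linear or equal to $\max(0,\ell_1,\dots,\ell_s)^2$, where the $\ell_i$ are affine functions that we call *forms*.

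**Lemma 1.** *Let $R\ge2$ and $0<\varepsilon<1/2$. Suppose that the interval endpoints and the coefficients of the linear terms have absolute value at most $R$. Call a feasible point bounded if all forms have absolute value at most $R$ there. Suppose that some bounded point is at least $1/R$ from every interval endpoint. Then in expected time $k\cdot\mathrm{poly}(s,\log(kR/\varepsilon))$ one can find a feasible point whose value exceeds that of each bounded point by at most $\varepsilon$.*

The appendix derives this from Theorem 2.

## 3 Decoupled relaxation with cycle-free replicas

Take an arbitrary Tanner graph. Split its variable nodes into copies, giving each edge to one copy, until a forest remains. Let $P$ be the codeword polytope of the forest, and let the matrix $S$ send $x_i$ to all its copies. By (2.1), LP decoding with log-likelihood vector $\gamma$ is the problem

$$
\text{minimize }\gamma^Tx\quad\text{subject to}\quad Sx=z,\quad z\in P,\quad x\in[0,1]^N .
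$$

Since $S^TS$ is diagonal, the ADMM updates with penalty $\mu$ are

$$
\begin{aligned}
x&\leftarrow\Pi_{[0,1]^N}\big((S^TS)^{-1}(S^T(z-\lambda/\mu)-\gamma/\mu)\big),\\
z&\leftarrow\Pi_P(Sx+\lambda/\mu),\\
\lambda&\leftarrow\lambda+\mu(Sx-z).
\end{aligned}
$$

One copy per edge gives the decoder of [1]. In a repeat-accumulate code it suffices to split the information bits. Decomposition into trees is familiar from MAP inference [20], and Theorem 1 supplies the exact quadratic step.

**Corollary 1.** *For any binary Tanner graph and any splitting into a forest, an ADMM iteration can be performed exactly in $\tilde O(n)$ expected operations.*

## 4 The geometric structure of $P$

From now on the Tanner graph is a forest. Section 4.1 describes the difficulty and our plan. Section 4.2 replaces $P$ by a cone, and Section 4.3 shows how approximate solutions reveal the tight inequalities.

### 4.1 Overview of the geometry

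We begin with three observations.

- **Projections have exponentially small features.** Take the accumulator with checks $x_{k-1}\oplus y_k\oplus x_k=0$ for $1\le k\le m$, and let $v$ be the unit vector on $x_m$. In terms of Fibonacci numbers, the projection is $x_k=F_{2k+1}/F_{2m+2}$, $y_k=F_{2k}/F_{2m+2}$. The optimality conditions hold with multiplier $y_k$ on $x_k\le x_{k-1}+y_k$. Thus $x_0$ is positive but only $2^{-\Theta(m)}$.
- **Near the projection, $P$ agrees with a cone.** This is the tangent cone at any codeword on the minimal face containing the projection. Polynomial accuracy suffices to find such a codeword.
- **The cone has $0/1$ generators and integer inequalities.** A generator that misses a bounding hyperplane therefore has slack at least one.

The last observation lets us work in phases. Each phase classifies some inequalities as tight or slack and reduces a residual by a constant factor or more. The number of phases is bounded only by $n$, so a phase must avoid the parts of the graph where nothing happens at its scale.

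### 4.2 Reduction to the fundamental cone

Components can be treated separately, so we assume that the graph is a tree.

We may also assume that every check has degree at least three. Add new bits to the smaller checks, obtaining length $N'$, and give each new bit the input $-(\|v\|_1+N'+1)$. Let $v'$ be the extended input and $z$ its projection. Every codeword $c$ in a convex decomposition of $z$ maximizes $(v'-z)\cdot c$, so $v'\cdot c\ge z\cdot c\ge0$. Hence $c$ vanishes on the new bits, and $z=(\Pi_P(v),0)$.

**Lemma 2.** *In expected time $\tilde O(n)$ one can draw a codeword $c$ such that, with probability at least $1/2$, every inequality of (2.1) that is tight at $\Pi_P(v)$ is tight at $c$.*

**Proof.** We first remove the dependence on the size of $v$. Replace each large check by a chain of degree-three checks linked by hidden bits, and put $v_i=0$ on hidden bits. Norms and inner products below refer to the original bits. Root the tree at a bit and compute the min-sum messages

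$$
\phi_i(a)=-v_ia+\sum_{j\text{ child of }i}\psi_j(a),\qquad \psi_j(a)=\min_{b\oplus b'=a}\big(\phi_k(b)+\phi_l(b')\big),
$$

where $k,l$ are the children of check $j$. Give the pattern $(a,b,b')$ at $j$ the cost $\phi_k(b)+\phi_l(b')-\psi_j(a)$. Give the root value $a$ the cost $\phi_{\rm root}(a)-\min\phi_{\rm root}$. These costs are nonnegative, and along a codeword they sum to

$$\mathrm{cost}(c)=\max_{c'}v\cdot c'-v\cdot c .$$

So projecting $v$ amounts to minimizing $\frac12\|\mathbb Ec\|^2+\mathbb E\,\mathrm{cost}(c)$ over distributions on codewords.

Cap every local cost at $N+1$, and call the resulting sum $\mathrm{cost}'$. A minimizer of the capped problem, with mean $x$, is supported on codewords minimizing $x\cdot c+\mathrm{cost}'(c)$. That minimum is at most $N$, because some codeword has cost zero. These codewords therefore use no capped term. Since capping only lowers the objective, the distribution also solves the original problem, and $x=\Pi_P(v)$.

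Write the capped problem in terms of bit means and local pattern probabilities. Replace each bit with many child checks by a path of equal copies. This gives a tree program of constant width. Its equations are independent because, read from the root down, each contains a new variable. The uniform distribution gives an interior point, with entries $1/2$ and $1/4$.

By Lemma 1 and strong convexity, we obtain consistent local distributions whose mean is within $n^{-2}$ of $\Pi_P(v)$. Sample $c$ from them.

The inequalities tight at $\Pi_P(v)$ are all tight at some codeword. At a codeword, one inequality per bit and one per edge is tight, so there are at most $n$ of them. Their total slack at $c$ is a nonnegative integer with expectation at most $n\cdot\sqrt n\cdot n^{-2}\le1/2$. ∎

The reflection $x_i\mapsto1-x_i$ on the support of $c$ is an isometry that preserves $P$ and sends $c$ to $0$. Apply it to $v$. The tangent cone of $P$ at $0$ is

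$$
K=\Big\{x:\ x_i\ge0,\quad 2x_i\le\sum_{k\in\mathcal N(j)}x_k\ \ (i\in\mathcal N(j))\Big\}=:\{x:Ax\le0\},
$$

and it is generated by the codewords. If the draw in Lemma 2 succeeds, then $\Pi_K(v)=\Pi_P(v)$, since only slack inequalities were dropped. Conversely, if $\Pi_K(v)\in P$ then $\Pi_K(v)=\Pi_P(v)$, since $P\subseteq K$.

It remains to compute $x^*:=\Pi_K(v)$ for arbitrary $v$. The matrix $A$ has at most $n$ rows $a_t$, with entries in $\{0,\pm1\}$, so $\|A\|\le n$. Because all checks have degree at least three, $-n\le a_t\cdot\mathbf 1\le-1$.

### 4.3 Identifying the face of the projection

A point that nearly lies on a face of $K$ is close to that face.

**Lemma 3.** *Let $\varepsilon\ge0$. Suppose that $a_t\cdot x\le\varepsilon$ for all $t$, and that $a_t\cdot x\ge0$ for all $t$ in a set $S$. Then some $y\in K$ has $A_Sy=0$ and $\|y-x\|\le n^3\varepsilon$.*

**Proof.** The point $x+\varepsilon\mathbf 1$ lies in $K$, and its total slack on $S$ is at most $n^2\varepsilon$. Write it as a nonnegative combination of codewords. By integrality, the codewords with $A_Sc\ne0$ have total weight at most $n^2\varepsilon$. Deleting them gives $y$, with $\|y-x\|\le(\sqrt n+n^{5/2})\varepsilon$. ∎

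Fix the parameters

$$
L=n^{2\lceil\log_2n\rceil+6},\qquad M=L^4 .
$$

Thus $L$ exceeds every fixed power of $n$ that appears below, while $\log L=O(\log^2n)$.

The algorithm partitions the rows into equalities $E$, discarded rows $D$ and undecided rows $U$. Put

$$
V=\ker A_E,\qquad u=\Pi_V(v),\qquad \rho=\|A_Uu\| .
$$

The partition is *valid* if every row of $E$ is tight at $x^*$, and every row of $D$ has positive slack at $x^*$ of size at least $\rho/(2L)$. The partition with all rows undecided is valid.

Let $x^\circ$ minimize the penalized objective

$$
F(x)=\|x-u\|^2+M^2\|(A_Ux)_+\|^2\qquad(x\in V),
$$

and put $\lambda=M^2(A_Ux^\circ)_+$. Stationarity says that

$$
u-x^\circ=\Pi_VA_U^T\lambda. \tag{4.1}
$$

**Lemma 4.** *For a valid partition:*

(a) $\|u-x^*\|\le n^3\rho$ *and* $F(x^\circ)\le n^6\rho^2$;

(b) $\|x^\circ-x^*\|\le\rho L^{-7}$;

(c) *if $t\in U$ is slack at $x^*$, then $\lambda_t\le\sqrt n\,\rho L^{-7}$.*

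**Proof.** Put $g=u-x^*$ and $e=x^\circ-x^*$. Since $x^*=\Pi_{K\cap V}(u)$, we have $g\cdot x^*=0$ and $g\cdot y\le0$ for all $y\in K\cap V$.

(a) Let $h\in V$. For large $\tau$, the point $h+\tau x^*$ satisfies the rows of $D$ and violates no row by more than $\|(A_Uh)_+\|$. Lemma 3 with $S=E$ gives a nearby $y\in K\cap V$, and so

$$
g\cdot h\le g\cdot(h+\tau x^*-y)\le n^3\|g\|\,\|(A_Uh)_+\|. \tag{4.2}
$$

Taking $h=u$ gives $\|g\|\le n^3\rho$. Also $F(x^\circ)\le F(x^*)=\|g\|^2$.

(b) By (4.1), (4.2) and $A_Ux^*\le0$,

$$
\|e\|^2=g\cdot x^\circ-\lambda\cdot A_Ux^\circ+\lambda\cdot A_Ux^*\le\frac{n^3\|g\|\,\|\lambda\|-\|\lambda\|^2}{M^2}.
$$

Hence $\|\lambda\|\le n^6\rho$ and $\|e\|\le n^6\rho/M$. By validity, $x^\circ$ therefore satisfies the rows of $D$.

Apply Lemma 3 to $x^\circ$ with $\varepsilon=\|\lambda\|/M^2$ and $S=E\cup\{t:\lambda_t>0\}$. By (4.1), the vector $u-x^\circ$ is normal to $K\cap V$ at the resulting point $y$. Thus $y=\Pi_{K\cap V}(y+u-x^\circ)$. Projection is nonexpansive, so $\|y-x^*\|\le\|y-x^\circ\|$. It follows that $\|e\|\le2n^9\rho/M^2\le\rho L^{-7}$.

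(c) Write $x^*$ as a positive combination of codewords. Each of them lies in $V$ and is orthogonal to $g$. One of them, $c$, has $a_t\cdot c\le-1$. Then

$$\lambda_t\le-\lambda\cdot A_Uc=(x^\circ-u)\cdot c=e\cdot c\le\sqrt n\,\|e\|. \qquad ∎$$

In particular, $\rho=0$ implies $x^*=u$. The next lemma says what a phase must accomplish.

**Lemma 5.** *Start from a valid partition with $\rho>0$. Move to $E$ some undecided rows that are tight at $x^*$, and to $D$ some whose slack at $x^*$ is at least $\rho/(2L)$. Suppose that every row left undecided has $\lambda_t\le3\rho/L$ and $|a_t\cdot x^*|\le2\rho/L$. Then the new partition is valid, and its residual satisfies $\rho'\le\rho/2$.*

**Proof.** Primes denote the new objects. By Lemma 4(b), the newly discarded rows have $\lambda_t=0$. The rows of $E'$ are orthogonal to $V'$. Hence (4.1) gives

$$
u'-x^*=\Pi_{V'}(u-x^*)=\Pi_{V'}\big(A_{U'}^T\lambda_{U'}+x^\circ-x^*\big),
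$$

which has norm at most $4n^{3/2}\rho/L$. Therefore $\rho'\le(2\sqrt n+4n^{5/2})\rho/L\le\rho/2$. Validity follows because $\rho'\le\rho$. ∎

## 5 Efficient projection onto $P$

Section 5.1 builds a hierarchy of clusters, and Section 5.2 gives each cluster a small approximate model. Section 5.3 uses the models to decide which clusters to examine. Section 5.4 states the algorithm and bounds its total cost.

### 5.1 A hierarchy of clusters

Root the Tanner graph at a bit. At each non-leaf node, call one child with the largest subtree *heavy* and the others *light*.

Consider a check $j$ with parent $i$ and heavy child $k$. Add up its light children along a balanced binary tree, introducing a variable and an equation $s=s'+s''$ for each addition. If $s$ is the total, introduce $\sigma_j=s+x_i+x_k$. Every new variable is a linear function of $x$.

The cone problem now consists of at most $2n$ *terms*: these equations, the costs $(x_i-v_i)^2$, and the rows of $A$, written as $-x_i\le0$ and $2x_i-\sigma_j\le0$. Every variable occurs in at least two terms. The *boundary* of a set of terms consists of the variables that occur both inside and outside it.

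**Lemma 6.** *In time $\tilde O(n)$ one can build a rooted tree of at most $4n$ sets of terms, called clusters, with $\Delta=O(\log^2n)$ levels. Its leaves are the single terms, and its root is the set of all terms. Each internal cluster is the disjoint union of two to four children and has at most two boundary variables.*

**Proof.** For a bit $k$, let $T(k)$ consist of the terms belonging to $k$ and its descendants. Its boundary is contained in $\{x_k\}$. We build $T(k)$ recursively, following the path of heavy children from $k$.

At a check $j$, join $T(l)$ to the term $2x_l-\sigma_j\le0$ for each light child $l$. Merge these clusters along the addition tree, including each equation as it is reached. Each resulting cluster has as its boundary $\sigma_j$ and one partial sum. Then add the equation for $\sigma_j$ and the two remaining inequalities of $j$. This gives the *link* of $j$, whose boundary consists of the parent and the heavy child of $j$.

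At a bit $i$ on the path, join the link of each light child check to $T(k')$, where $k'$ is the heavy child of that check. Merge the results and the two terms of $i$ in a balanced binary tree. All these boundaries are contained in $\{x_i\}$.

Finally, merge the bit clusters and links along the path in a balanced binary tree of consecutive segments. Only the two end bits of a segment can lie on its boundary.

Every recursive call is on a subtree of at most half the size, and each level of recursion adds $O(\log n)$ levels. ∎

Fix a valid partition. A *configuration* of a cluster $C$ assigns values to its variables so that its equations hold and its rows in $E$ are tight. The boundary values of configurations form a subspace $B_C$.

Let $V_C$ be the subspace of $V$ on which every variable occurring outside $C$ vanishes. The configurations with a given boundary value $b$ form a translate of $V_C$. Vectors in $V_C$ are supported on bits whose cost terms lie in $C$. Hence there is a unique cheapest configuration $z_C(b)$, and it is affine in $b$. If its cost is $q_C(b)$, then $z_C(b)+h$ costs $q_C(b)+\|h\|^2$ for $h\in V_C$.

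Let $A_C$ consist of the undecided rows in $C$, and let $r_C(b)$ be the vector of their values at $z_C(b)$. If $x\in V$ has boundary value $b$ on $C$, then its restriction to $C$ is $z_C(b)+\Pi_{V_C}(x-v)$. Since $u-v\perp V_C$, we get

$$
r_C(b)=A_C\big(x-\Pi_{V_C}(x-v)\big)=A_C\big(x-\Pi_{V_C}(x-u)\big). \tag{5.1}
$$

Let $b_C$ minimize $\|r_C\|$ on $B_C$, and put $\delta_C=\|r_C(b_C)\|$.

Now let $C$ be internal. Given $b$, the compatible boundary values of its children form an affine space of bounded dimension. The sum of the children's functions $q$ is strictly convex on this space, with Hessian independent of $b$. Completing the square, we can write the children's boundary values as an affine function of $b$ and a free vector $w_C$, so that the sum equals $q_C(b)+\|w_C\|^2$.

By induction, the vectors $w_C$ are coordinates on $V$ with origin $u$, and

$$
\|\Pi_{V_C}(x-v)\|^2=\sum_{C'\subseteq C\text{ internal}}\|w_{C'}\|^2. \tag{5.2}
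$$

For $w_C=0$, the vector $r_C$ is the concatenation of the children's vectors $r$. In particular, no child has a larger $\delta$ than its parent, and $\delta_{\rm root}=\rho$.

At each cluster we store $B_C$, the quadratic polynomials $q_C$ and $\|r_C\|^2$, the affine map above, $b_C$ and $\delta_C$. These have constant size and are computed from the children's data in constant time. They depend on the partition only through the rows in $C$, and the same is true of $V_C$.

Put $\omega_C=\|w_C\|$ at internal clusters, $\omega_C=M(a_t\cdot x)_+$ at the leaf of an undecided row $t$, and $\omega_C=0$ at other leaves. Then $F=\sum_C\omega_C^2$. The least value of $(\sum_{C'\subseteq C}\omega_{C'}^2)^{1/2}$ for a given boundary value $b$ is

$$
f_C(b)=\min_{h\in V_C}\big\|\big(h,\ M(r_C(b)+A_Ch)_+\big)\big\|. \tag{5.3}
$$

We write $\omega_C^\circ$ and $f_C^\circ$ for the values at $x^\circ$. By optimality of $x^\circ$,

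$$
(f_C^\circ)^2=\sum_{C'\subseteq C}(\omega_{C'}^\circ)^2. \tag{5.4}
$$

### 5.2 Polygonal models of clusters

When $\delta_C$ is small, $f_C$ is nearly a positively homogeneous function of two variables. One polygon then approximates it at every scale well above $\delta_C$. Put $\eta=1/1600$ and $\theta=L^{-20}$.

**Lemma 7.** *Each cluster can store a function $\tilde f_C$, the maximum of zero and $\tilde O(1)$ affine forms, such that on $B_C$*

$$
\tilde f_C\le f_C+M\delta_C,\qquad f_C\le(1+\eta)\tilde f_C+\theta\|r_C\|+M\delta_C. \tag{5.5}
$$

*Each form has absolute value at most $M\|r_C\|$ on $B_C$. The function is computed from the children's data in time $\tilde O(1)$.*

**Proof.** Let $\bar r_C$ and $\bar f_C$ be the functions obtained with $v=0$ and the same partition. Then $\bar r_C$ is the linear part of $r_C$, and

$$r_C(b)=r_C(b_C)+\bar r_C(b-b_C)$$

is an orthogonal decomposition. The right side of (5.3) is $M$-Lipschitz in $r_C(b)$ and vanishes when $r_C(b)=0$. Hence

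$$
|f_C(b)-\bar f_C(b-b_C)|\le M\delta_C,\qquad \bar f_C\le M\|\bar r_C\|,\qquad \|\bar r_C(b-b_C)\|\le\|r_C(b)\|.
$$

Put $\alpha=\eta/(4\Delta)$ and $\theta_k=\theta(4nM)^{k-\Delta}$. For a cluster of height $k$ we construct a maximum $m_C$ of linear forms, including zero, with

$$
m_C\le\bar f_C\le(1+\alpha)^{2k}m_C+\theta_k\|\bar r_C\|. \tag{5.6}
$$

A linear form that is at most $M\|\bar r_C\|$ on the subspace $B_C$ is also at least $-M\|\bar r_C\|$. Since $(1+\alpha)^{2\Delta}\le1+\eta$, the function $\tilde f_C(b)=m_C(b-b_C)$ then has the required properties. At a leaf we take $m_C=\bar f_C$.

*Combining the children.* For an internal cluster with children $C_i$,

$$
\bar f_C(b)=\min_w\big\|\big(w,(\bar f_{C_i}(b_i))_i\big)\big\|,
$$

where each $b_i$ is linear in $(b,w)$. Put $p=(w,(m_{C_i}(b_i))_i)$. This vector has bounded dimension, and its entries after $w$ are nonnegative. Choose a net of $\alpha^{-O(1)}$ unit vectors $\vartheta$ with the same sign restriction, such that $\|p\|\le(1+\alpha)\max_\vartheta\vartheta\cdot p$ for all such $p$. Define

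$$m'(b)=\min_w\max_\vartheta\vartheta\cdot p .$$

The inner maximum is a maximum of $\tilde O(1)$ linear forms in $(b,w)$. Fourier–Motzkin elimination of the boundedly many coordinates of $w$ expresses $m'$ as a maximum of $\tilde O(1)$ linear forms. By induction, $0\le m'\le\bar f_C$.

At a minimizing $w$ we have $\|w\|\le2m'(b)\le2M\|\bar r_C(b)\|$. The concatenation of the vectors $\bar r_{C_i}(b_i)$ is $\bar r_C(b)+A_Ch$ for some $h$ with $\|h\|=\|w\|$. Its norm is thus at most $3nM\|\bar r_C(b)\|$. The induction hypothesis now gives

$$
\bar f_C\le(1+\alpha)^{2k-1}m'+3nM\theta_{k-1}\|\bar r_C\|. \tag{5.7}
$$

*Pruning.* Since $\dim B_C\le2$, there is a linear map $b\mapsto y\in\mathbb R^2$ with $\|y\|=\|\bar r_C(b)\|$. Each form of $m'$ is a linear function of $y$ of norm at most $M$.

Consider a side of the square $\|y\|_\infty=1$ and a level $\tau=\theta_0(1+\alpha)^i\le2M$, with $i\ge0$ an integer. The part of the side on which a given form is at least $\tau$ is either empty or an interval containing an endpoint. So at most two forms cover the part on which $m'\ge\tau$.

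Keep these forms for all sides and levels, together with zero, and let $m_C$ be their maximum. Then $m'\le(1+\alpha)m_C+\theta_0$ on the square. By homogeneity, $m'\le(1+\alpha)m_C+\theta_0\|\bar r_C\|$ everywhere. With (5.7), this proves (5.6).

The number of forms kept is $O(\alpha^{-1}\log(M/\theta_0))=\tilde O(1)$. It does not depend on the sizes of the children's models. ∎

After one row is reclassified, all stored data can therefore be restored in time $\tilde O(1)$, by recomputing along the path from its leaf to the root.

### 5.3 Estimates from a partial hierarchy

Assume $\rho>0$. Let $\mathcal O$ be a set of *open* clusters that contains the root, contains every $C$ with $\delta_C>\theta\rho$, and is closed under taking parents. The other clusters are *closed*. The *frontier* consists of the closed children of open clusters.

Let $y$ collect the coordinates $w_C$ of the open internal clusters. It determines the boundary values of all open and frontier clusters. Let $\Omega(y)$ be the vector with entries $\omega_C$ for open $C$ and $f_C$ for frontier $C$. Then $\|\Omega(y)\|^2$ is the minimum of $F$ over the remaining coordinates. It is smallest at the coordinates $y^\circ$ of $x^\circ$. Define $\tilde\Omega$ in the same way, with $\tilde f_C$ in place of $f_C$.

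**Lemma 8.** *In expected time $\tilde O(|\mathcal O|)$ one can compute $\tilde y$ with the following property. Let $\varphi$ be the norm of the frontier part of $\tilde\Omega(\tilde y)$. Let $\hat x\in V$ have coordinates $\tilde y$, with all other $w_C$ equal to zero. Then, for $\mu=\max(\varphi,\rho L^{-6})$,*

$$
\|\tilde\Omega(\tilde y)-\Omega(y^\circ)\|\le\mu/10,\qquad\|\hat x-x^\circ\|\le2\mu .
$$

We call the entries of $\tilde\Omega(\tilde y)$ the *estimates*. Their error is controlled by the frontier part alone, which may be far smaller than the whole objective. The vector $\hat x$ is never written out.

**Proof.** By (5.1), at any $x\in V$ with $\|x-u\|\le2n^3\rho$, every cluster satisfies

$$
\|r_C\|\le\rho+n\|x-u\|\le L\rho. \tag{5.8}
$$

At such a point, the additive errors in (5.5) on the frontier form a vector of norm at most $\xi:=4\sqrt n\,\rho L^{-16}$.

Minimizing $\|\tilde\Omega\|^2$ is a tree program of size $O(|\mathcal O|)$ and width $\tilde O(1)$. Its variables are $y$ and the boundary values, and each equation defines a new boundary value from the parent's variables. Measure boundary values from those of $u$, divide all variables and forms by $\rho$, and use the intervals $[-L^5,L^5]$. By Lemmas 4(a) and 7 and by (5.8), both $u$ and $x^\circ$ give bounded points for $R=L^5$. The first is the center of the box.

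Lemma 1, with accuracy $(\xi/\rho)^2$, returns $\tilde y$ such that

$$
\|\tilde\Omega(\tilde y)\|\le\|\tilde\Omega(y^\circ)\|+\xi\le\|\Omega(y^\circ)\|+2\xi\le2n^3\rho .
$$

In particular, (5.8) holds at $\hat x$. The factor $1+\eta$ in (5.5) affects only frontier entries. Therefore

$$
\|\Omega(\tilde y)\|^2-\|\Omega(y^\circ)\|^2\le3\eta\varphi^2+O(n^3\rho\xi)\le4\eta\mu^2=(\mu/20)^2. \tag{5.9}
$$

The entries of $\Omega$ are nonnegative convex functions. By minimality of $y^\circ$, it follows that $\|(1-\tau)\Omega(y^\circ)+\tau\Omega(\tilde y)\|\ge\|\Omega(y^\circ)\|$ for $0\le\tau\le1$. Differentiating the square at $\tau=0$ gives $\Omega(y^\circ)\cdot(\Omega(\tilde y)-\Omega(y^\circ))\ge0$. With (5.9), this yields

$$\|\Omega(\tilde y)-\Omega(y^\circ)\|\le\mu/20 .$$

Also $\|\tilde\Omega(\tilde y)-\Omega(\tilde y)\|\le\eta\varphi+\xi\le\mu/20$ by (5.5). This proves the first bound.

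Let $x'$ minimize $F$ among points with open coordinates $\tilde y$. Strong convexity and (5.9) give $\|x'-x^\circ\|\le\mu/20$. The distance $\|x'-\hat x\|$ is at most the norm of the frontier part of $\Omega(\tilde y)$, hence at most $\varphi+\mu/20$. This proves the second bound. ∎

### 5.4 Projection algorithm

---

**Algorithm 1.** Given $v$, compute $x^*=\Pi_K(v)$.

Declare all rows undecided and compute the cluster data. While $\rho>0$, perform the following *phase*.

1. Searching down from the root, open the root and all clusters with $\delta_C>\theta\rho$.
2. For $i=0,1,2,\dots$, put $\nu_i=\rho L^{-5}n^{-2i}$ and do the following.
   - Compute estimates by Lemma 8.
   - While $\varphi>\nu_i$, open a smallest set of frontier clusters whose squared estimates sum to at least $\varphi^2/2$, and recompute the estimates.
   - Put $k_i=|\mathcal O|$. If $i\ge1$ and $k_i\le2k_{i-1}$, put $\nu=\nu_i$ and go to step 3.
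3. List the rows of the open leaves whose estimates are at least $2\nu$.
4. List the undecided rows with $|a_t\cdot\hat x|\ge\rho/L$. Check the open leaves directly. Starting at the frontier, search downward through only those clusters with $\|A_C\hat x\|\ge\rho/L$.
5. Move the first list to $E$ and the second to $D$. Update the cluster data and close all open clusters.

When $\rho=0$, compute $u$ from the root down and return it.

---

In step 4, a closed cluster satisfies $A_C\hat x=r_C(b)$, where $b$ is its boundary value. Each test therefore takes constant time.

Step 2 reaches index $i\ge1$ only if $k_{i-1}\ge2^{i-1}$. Hence $i\le1+\log_2(4n)$, and every $\nu_i$ used is at least $\rho L^{-6}$. We call one pass through the inner while loop a *refinement*.

**Lemma 9.** *For each $i$ there are $\tilde O(1)$ refinements. Each opens at most $|X_i|$ clusters, where $X_i=\{C:f_C^\circ\ge\nu_i/(20\sqrt n)\}$.*

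**Proof.** In a refinement, the estimates have error at most $\varphi/10$ in norm. Let $\varphi^\circ$ be the norm of the values $f_C^\circ$ on the frontier. Then $0.9\varphi\le\varphi^\circ\le1.1\varphi$. On the newly opened clusters these values have norm at least $(2^{-1/2}-0.1)\varphi\ge\varphi^\circ/2$.

Put $\Psi=\sum_{C\text{ closed}}(f_C^\circ)^2$. By (5.4), we have $(\varphi^\circ)^2\le\Psi\le\Delta(\varphi^\circ)^2$. Each refinement thus multiplies $\Psi$ by at most $1-1/(4\Delta)$. Always $\Psi\le\Delta n^6\rho^2$, and a refinement requires $\Psi\ge(0.9\nu_i)^2$. So there are $O(\Delta\log L)$ refinements.

On the frontier clusters outside $X_i$, the values $f_C^\circ$ have norm at most $\nu_i/10\le\varphi/10$. Their estimates therefore have norm at most $\varphi/5$. Hence the frontier clusters in $X_i$ carry more than half of $\varphi^2$, and a smallest set that carries half has at most $|X_i|$ members. ∎

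**Lemma 10.** *A phase preserves validity and at least halves $\rho$. Every undecided row that it does not move to $E$ has $\lambda_t/M\le3\nu$.*

**Proof.** At the end of step 2 we have $\mu\le\nu$ in Lemma 8. At the leaf of an undecided row $t$, the value $\omega^\circ$ is $\lambda_t/M$.

A row listed in step 3 has $\lambda_t\ge M\nu\ge\rho L^{-2}$, so it is tight at $x^*$ by Lemma 4(c). Any other undecided row has $\lambda_t/M\le2.1\nu$ if its leaf is open. If its leaf is closed, then $\lambda_t/M\le1.1\nu$ by (5.4). In both cases $\lambda_t\le3M\nu\le3\rho/L$.

Lemmas 8 and 4(b) give $\|\hat x-x^*\|\le3\nu$, so

$$
\|A(\hat x-x^*)\|\le\rho/(2L). \tag{5.10}
$$

Since $Ax^*\le0$, the rows listed in step 4 have slack at least $\rho/(2L)$ at $x^*$. The other undecided rows have $|a_t\cdot x^*|\le2\rho/L$. Lemma 5 now applies. ∎

To pay for the phases, define

$$
\pi_C=\|\Pi_{V_C}(x^*-v)\|+\|A_Cx^*\| .
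$$

The algorithm never computes this quantity. Its useful property is that it changes only when a row in $C$ is reclassified. By (5.1) and Lemma 4(a),

$$
\delta_C\le n\pi_C,\qquad\pi_C\le n^3\rho+\rho+n^4\rho\le L\rho. \tag{5.11}
$$

Call $C$ *active* in a phase if $\pi_C\ge\rho L^{-21}$ at the start of that phase.

**Lemma 11.** *Suppose a phase has $a$ active clusters and reclassifies $e$ rows. Then it makes $\tilde O(1)$ calls to Lemma 8, each with $|\mathcal O|=\tilde O(1+a+e)$. Its other work is $\tilde O(1+a+e)$.*

**Proof.** By (5.11), the clusters opened in step 1 are active, except possibly the root.

Let $i$ be the last index in step 2, and let $C\in X_{i-1}$. Then $f_C^\circ\ge n^{3/2}\nu/20$. Suppose that $C$ contains no row moved to $E$ in this phase. By Lemma 10, the values $\omega^\circ$ at its leaves have norm at most $3\sqrt n\,\nu$. By (5.2) and (5.4),

$$
\|\Pi_{V_C}(x^\circ-v)\|\ge n^{3/2}\nu/20-3\sqrt n\,\nu\ge2\nu .
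$$

Lemma 4(b) then gives $\pi_C\ge\nu$, so $C$ is active.

Each row lies in at most $\Delta$ clusters, so $|X_{i-1}|\le a+\Delta e$. The sets $X_0,X_1,\dots$ increase. Lemma 9 therefore gives $k_{i-1}=\tilde O(1+a+e)$, and the stopping rule gives $k_i\le2k_{i-1}$.

By (5.10), every cluster through which step 4 descends has $\|A_Cx^*\|\ge\rho/(2L)$ and is active. Step 5 costs $\tilde O(e+k_i)$. ∎

**Proof of Theorem 1.** By Lemma 10, each phase changes $\rho$ and so reclassifies a row. Each row is reclassified at most once. Thus Algorithm 1 stops after at most $n$ phases, and by Lemma 4(a) it returns $x^*$.

Fix a cluster $C$ containing $n_C$ rows. The phases fall into at most $n_C+1$ intervals on which $\pi_C$ is constant. When $C$ is active, (5.11) gives

$$\pi_C/L\le\rho\le L^{21}\pi_C .$$

Since $\rho$ at least halves in each phase, $C$ is active in $O(\log L)$ phases of each interval. Moreover $\sum_Cn_C\le n\Delta$. The number of active clusters, summed over all phases, is therefore $O(n\Delta\log L)=\tilde O(n)$.

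By Lemma 11, the sizes of all solver calls and all other work sum to $\tilde O(n)$ in every execution. Algorithm 1 thus takes expected time $\tilde O(n)$.

To project onto $P$, draw a codeword by Lemma 2, reflect the input, and run Algorithm 1. If the result satisfies (2.1), reflect it back and return it. Otherwise repeat. By Section 4.2, a returned vector is exactly the required projection, and each attempt succeeds with probability at least $1/2$. ∎

## 6 Conclusion

Exact projection onto the codeword polytope of a cycle-free binary Tanner graph takes a nearly linear expected number of real operations, whatever the input. The proof reduces the polytope to a cone and then identifies the optimal face scale by scale. Between changes to its own rows, each cluster is charged at only polylogarithmically many scales.

The result is asymptotic. The power of the logarithm is large, and we have not implemented the algorithm. A deterministic algorithm with a small power of the logarithm would be of practical interest. We also have not studied how larger replicas affect the number of ADMM iterations.

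Two steps limit the class of codes. Section 5.1 needs every auxiliary variable to be a linear function of the bits, which excludes punctured codes. The pruning in Lemma 7 needs boundaries of dimension at most two, which excludes general trellises and larger alphabets. Removing these restrictions for all codes of bounded trellis width is a natural next problem.

## References

[1] S. Barman, X. Liu, S. C. Draper and B. Recht, "Decomposition methods for large scale LP decoding," *IEEE Trans. Inf. Theory*, 2013. arXiv:1204.0556.

[2] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

[3] X. Zhang and P. H. Siegel, "Efficient iterative LP decoding of LDPC codes with alternating direction method of multipliers," *ISIT*, 2013.

[4] G. Zhang, R. Heusdens and W. B. Kleijn, "Large scale LP decoding with low complexity," *IEEE Commun. Lett.*, 2013.

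[5] M. Wasson and S. C. Draper, "Hardware based projection onto the parity polytope and probability simplex," arXiv:1605.05353.

[6] F. Gensheimer, T. Dietz, K. Kraft, S. Ruzika and N. Wehn, "A reduced-complexity projection algorithm for ADMM-based LP decoding," arXiv:1901.03240.

[7] S. Dong, Y. T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," *STOC*, 2021. arXiv:2011.05365, version of July 2021.

[8] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Math. Program.*, 1990.

[9] S. Fujishige, T. Kitahara and L. A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem," arXiv:2211.02560.

[10] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465.

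[11] V. Kolmogorov, T. Pock and M. Rolínek, "Total variation on a tree," arXiv:1502.07770.

[12] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595.

[13] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.*, 1986.

[14] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.*, 1993.

[15] S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup, "Maintaining information in fully dynamic trees with top trees," *ACM Trans. Algorithms*, 2005.

[16] N. Halman, D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi, "A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand," *Math. Oper. Res.*, 2009.

[17] W. Dörfler, "A convergent adaptive algorithm for Poisson's equation," *SIAM J. Numer. Anal.*, 1996.

[18] R. Stevenson, "Optimality of a standard adaptive finite element method," *Found. Comput. Math.*, 2007.

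[19] R. G. Jeroslow, "On defining sets of vertices of the hypercube by linear inequalities," *Discrete Math.*, 1975.

[20] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, 2008.

[21] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[22] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

## Appendix A: Solving tree programs

We prove Lemma 1 by replacing each square with a small linear program. The idea is that of Ben-Tal and Nemirovski [21], in the sawtooth form used by Yarotsky [22].

Let $p(t)=t(1-t)$ and $T(t)=\min(2t,2-2t)$. On $[0,1]$ we have $4p(t)=T(t)+p(T(t))$, and $t+p(t)$ is increasing. So if $t_0,\dots,t_m\in[0,1]$ satisfy $t_a\le T(t_{a-1})$, then

$$
t_0-\sum_{a=1}^m4^{-a}t_a\ \ge\ t_0^2+4^{-m}p(t_m),
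$$

with equality when every $t_a=T(t_{a-1})$.

For each term $\max(0,\ell_1,\dots,\ell_s)^2$, introduce such variables, impose $4Rt_0\ge\ell_i$ for all $i$, and replace the term by

$$16R^2\Big(t_0-\sum_{a=1}^m4^{-a}t_a\Big).$$

The replacement is never smaller than the term. At a bounded point, the new variables can be chosen so that it exceeds the term by at most $4R^2\cdot4^{-m}$. Taking $m=O(\log(ksR/\varepsilon))$ makes the total excess at most $\varepsilon/2$.

Turn each new inequality into an equation with its own slack variable. Use the interval $[0,5R]$ for $4Rt_0-\ell_i$, and $[0,2]$ for the two inequalities expressing $t_a\le T(t_{a-1})$. The equations remain independent. Setting every $t_a=1/2$ extends the assumed interior point to one that is at least $1/R$ from all interval endpoints.

At each node, form a bag from the equations of that node and its children. Two equations that share a variable lie in the bag of the variable's owner. Each equation lies only in the bags of its owner and its owner's parent. The bags therefore form a tree decomposition of width $O(s(s+m))$.

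The norm of the cost vector and the diameter of the box are polynomial in $k,s,m$ and $R$. Applying Theorem 2 with absolute error $\varepsilon/2$ proves the lemma. ∎
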